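# The Effective Number of Fixed Correlations in Correlation Stress Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In correlation stress testing one seeks the correlation matrix nearest to a target, while the entries in a set $\mathcal B$ keep the values they have in a positive definite matrix $C$. Qi and Sun observed that the number of fixed entries does not predict the cost of this problem and that their positions matter. For every pattern $\mathcal B$ on $n$ assets, we identify a combinatorial quantity $\kappa^*(\mathcal B)$ that measures how much linear algebra the pattern forces at high accuracy. Let $K$ bound $n$, the data, $1/\lambda_{\min}(C)$ and the inverse accuracy. We solve the problem in $O(\sqrt n\log K)$ Newton steps. Each step needs polylogarithmically many operations on $n\times n$ matrices and one linear system whose order is $\kappa^*(\mathcal B)$ up to logarithmic factors. Conversely, if $\kappa^*(\mathcal B)\ge n2^{c\sqrt{\log n}}$, then every linear system with at most $\kappa^*(\mathcal B)/n^{o(1)}$ nonzero coefficients and a solution of bounded norm reduces to one high-accuracy stress test *with exactly the pattern $\mathcal B$*. The system may include a semidefinite variable of order $\kappa^*(\mathcal B)/n^{1+o(1)}$. Hence, above the cost of matrix multiplication, every explicit family of patterns with $\kappa^*=n^{2-o(1)}$ has the same arithmetic complexity exponent as general sparse semidefinite feasibility.

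Subject classifications: Finance: risk management. Programming: semidefinite, computational complexity.

## 1 Introduction

A risk manager who stresses a correlation matrix $C$ changes some of its entries and leaves the others, indexed by a set $\mathcal B$, as they are. The resulting target $\widehat C$ is often indefinite and must be repaired before a value-at-risk can be computed. Qi and Sun (2010) formulated the repair as

$$\begin{array}{ll}\min&\tfrac12\|X-\widehat C\|^2\\ \text{s.t.}&X_{ii}=1,\quad i=1,\dots,n,\\ &X_{ij}=C_{ij},\quad (i,j)\in\mathcal B,\\ &X\in\mathcal S^n_+.\end{array}\tag{1}$$

As in their work, $C$ is a positive definite correlation matrix and $\widehat C$ is any symmetric matrix. We write $X^*$ for the solution. The case $\mathcal B=\emptyset$ is the nearest correlation matrix problem of Higham (2002).

Let $\kappa=|\mathcal B|$ and $\bar\kappa=n(n-1)/2-\kappa$. Qi and Sun gave a dual Newton method with $n+\kappa$ unknowns and an augmented Lagrangian method with $\bar\kappa$ unknowns. They also saw that such counts can mislead. In a *local* stress test whole rows are fixed. Both counts can then be of order $n^2$, yet a Schur complement removes all the fixed entries. For a *band* stress test, where a principal block is fixed, they found no such device. On market data with 387 assets, each of their local tests took under two minutes, while one band test took three hours. They suggested that the positions of the fixed correlations affect the complexity. In what way, and can a better algorithm remove the effect?

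Later work has mostly concerned convergence rates and alternative methods. Qi (2009) connected constraint nondegeneracy with chordal patterns, and Im et al. (2024) studied degeneracy in projections onto spectrahedra. Higham and Strabić (2016) accelerated alternating projections with fixed entries. Toh, Tütüncü, and Todd (2007) developed interior-point methods for least-squares semidefinite programs. Running-time bounds for general semidefinite programming (Huang et al. 2022, Song and Zhang 2026) are stated in terms of the order and the number of constraints. We know of no earlier result that measures the cost of an arbitrary given pattern from both sides.

This paper provides such a measure, the *effective number* $\kappa^*(\mathcal B)$. It can be approximated within logarithmic factors in nearly linear time in $n^2$, and it has the following two properties.

(P1) Problem (1) can be solved by Newton steps whose linear systems have about $\kappa^*(\mathcal B)$ unknowns (Theorem 3.2).

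(P2) If $\kappa^*(\mathcal B)$ exceeds $n$ by a factor $2^{c\sqrt{\log n}}$, then a high-accuracy solver for the pattern $\mathcal B$ solves arbitrary linear systems with about $\kappa^*(\mathcal B)$ nonzero coefficients. These systems may have a semidefinite variable of order about $\kappa^*(\mathcal B)/n$ (Theorem 4.1).

Here "about" hides factors $n^{o(1)}$. In (P2) the pattern is prescribed, and only $C$ and $\widehat C$ are ours to choose. The pattern may be sparse, almost full, or random, and it need not contain any large block.

Reductions showing that a structured problem is as hard as general linear systems were developed by Kyng and Zhang (2017), and we adopt their viewpoint. The best general bounds we know for systems with $s$ nonzero coefficients are quadratic in $s$. They come from conjugate gradients in exact arithmetic; see Kelner (2026) for bit complexity. Unless that exponent can be lowered, (P2) gives the lower bound $\kappa^*(\mathcal B)^{2-o(1)}$ whenever this is polynomially larger than the cost of a matrix product.

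Section 2 defines $\kappa^*$ and evaluates it on examples. Sections 3 and 4 prove (P1) and (P2). Section 5 draws the consequences for running times, and Section 6 concludes. Three auxiliary results are proved in the appendices.

**Notation.** $\mathcal S^n$ and $\mathcal S^n_+$ are the symmetric and the positive semidefinite matrices of order $n$. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $\circ$ is the Hadamard product. We put $[n]=\{1,\dots,n\}$ and $L=\lceil\log_2n\rceil+1$, with $n\ge2$. The $i$th unit vector is $e_i$, and $\triangle$ denotes symmetric difference. The letter $c$ denotes an absolute constant that may change from line to line. We count real arithmetic operations and allow randomization.

## 2 The Effective Number of Fixed Correlations

### 2.1 Covers and Obstructions

A position $(i,j)$ is *free* if $i\ne j$ and neither $(i,j)$ nor $(j,i)$ is in $\mathcal B$. Let $N(i)=\{j:(i,j)\text{ is free}\}$. We call its elements the *partners* of asset $i$, and $|N(i)|$ the *degree* of $i$.

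A *cover* is a partition of $[n]$ into at most $L$ groups $S_a$, with a *template* $T_a\subseteq[n]$ for each group. It approximates the free positions by the rectangles $S_a\times T_a$. Its *cost* is

$$\sum_a\sum_{i\in S_a}|N(i)\triangle T_a|\;+\;\sum_{a<b}\min(|S_a|,|S_b|)\,\min(|T_a|,|T_b|).\tag{2}$$

The first sum counts the *errors* of the approximation. The second will bound the rank of the interaction between rectangles. The **effective number** $\kappa^*(\mathcal B)$ is the least cost of a cover.

A single group with template $[n]$ costs $n+2\kappa$. With template $\emptyset$ it costs $2\bar\kappa$. These two covers correspond to the two methods of Qi and Sun.

There is a dual notion. Asset $i$ *meets* a set $U\subseteq[n]$ if $N(i)\cap U\ne\emptyset$, and *misses* it otherwise. For positive integers $k,\ell$, a *$(k,\ell)$-obstruction* is a family of $\ell$ disjoint sets, each of which is

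- met by at least $k$ assets, and
- missed by at least $k$ assets of degree at least $\ell$.

**Proposition 2.1** *(i) Every $(k,\ell)$-obstruction satisfies $k\ell\le16L^2\kappa^*(\mathcal B)$.*

*(ii) In $n^2L^{O(1)}$ expected operations one can find a cover of cost at most $cL^5(\kappa^*(\mathcal B)+1)$ and, if $\kappa^*(\mathcal B)>7L^3$, an obstruction with $k\ell\ge\kappa^*(\mathcal B)/(cL^3)$.*

**Proof.** See Appendix A. □

### 2.2 Examples

We write $\approx$ for equality up to a factor $L^{O(1)}$.

**Example 2.2** (Local stress testing) Suppose the free positions are the off-diagonal positions of $S\times S$. Give $S$ the template $S$, and give its complement the template $\emptyset$. This shows that $\kappa^*\le n$.

**Example 2.3** (Band stress testing) Fix a principal block of order $m$, and let $h=\min(m,n-m)$. Then $h^2/(16L^2)\le\kappa^*\le h^2+n$. For the lower bound, $h$ singletons from the block form an $(h,h)$-obstruction. For the upper bound, use one group with template $[n]$ if $h=m$. Otherwise give the stressed assets the template $[n]$, and give the other assets the set of stressed assets as template.

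**Example 2.4** (Rows at least half free) If every degree is at least $n/2$, then $\kappa^*\approx n+\kappa$, wherever the fixed entries are. Indeed, by the averaging fact at the start of Appendix A, there are $x$ singletons each missed by at least $y$ assets, with $xy\ge(n+2\kappa)/L$. Here $y\le n/2$, so any $\lceil x/2\rceil$ of them form a $(y,\lceil x/2\rceil)$-obstruction.

**Example 2.5** (Evenly spread stress) If all assets have the same degree, which is at most $n/2$, then $\kappa^*\approx\bar\kappa$. Case 2 of Appendix A, with $M=\bar\kappa/L$, supplies the obstruction.

## 3 A Newton Method with Small Linear Systems

In this section $K$ is a known upper bound for $20$, $n$, $\|\widehat C\|$ and $1/\lambda_{\min}(C)$. On the affine space defined by the equations of (1), consider

$$\phi_{M,\mu}(X)=\frac1{2\mu}\|X-M\|^2-\log\det X .$$

We use the standard path-following scheme of Nesterov and Nemirovskii (1994). The pattern enters only through the computation of the steps.

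**Algorithm 3.1**

Step 0. Compute the cover of Proposition 2.1(ii). Set $X=M=C$, $\mu=K^{-5}$ and $\theta=1+1/(20\sqrt n)$.

Step 1. While $\mu<K^4$, multiply $\mu$ by $\theta$ and take a Newton step for $\phi_{M,\mu}$.

Step 2. Set $M=\widehat C$. While $\mu>K^{-4}$, divide $\mu$ by $\theta$ and take a Newton step for $\phi_{M,\mu}$.

**Theorem 3.2** *Let $\nu\le cL^5(\kappa^*(\mathcal B)+1)$ be the cost of the cover. Algorithm 3.1 can be implemented to return a feasible $X$ with $\|X-X^*\|\le1/K$ in $O(\sqrt n\log K)$ steps. Each step uses*

- *$\log^{O(1)}K$ spectral decompositions and products of matrices of order at most $n$,*
- *one linear system of order at most $2\nu$, and*
- *$(n+\nu)^2\log^{O(1)}K$ further operations.*

**Proof.** *Path following.* The function $\phi_{M,\mu}$ is self-concordant, and its Hessian is at least $\max(1/\mu,1/n^2)$ times the identity. The initial Newton decrement is therefore at most $\sqrt\mu\|C^{-1}\|\le1/K$. The change of $M$ in Step 2 adds at most $2/K^2$ to the decrement.

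The gradient of the barrier has dual local norm at most $\sqrt n$. So an update of $\mu$ raises a decrement of at most $1/10$ to at most $1/6$. A Newton step then brings it down to at most $1/25$. The decrement stays below $1/20$ after each step even if the Hessian is perturbed by $K^{-c}$, for large $c$.

Let $X_\mu$ minimize $\phi_{M,\mu}$. At termination, $\frac12\|X_\mu-X^*\|^2\le n\mu$ and $\|X-X_\mu\|\le\sqrt\mu$, which gives the stated accuracy. Stationarity in the direction $C-X_\mu$ gives

$$\langle X_\mu^{-1},C\rangle=n+\langle X_\mu-M,\,C-X_\mu\rangle/\mu\le K^c .$$

Hence the eigenvalues of $W=X^{-1}$ lie in $[1/n,K^c]$ at every iterate.

*Reduction of the Newton system.* The step minimizes

$$\tfrac1{2\mu}\|Z\|^2+\tfrac12\langle Z,WZW\rangle-\langle R,Z\rangle\tag{3}$$

for a symmetric $R$, over symmetric $Z$ supported on the free positions. We may drop the symmetry of $Z$, since the enlarged problem is strictly convex and invariant under transposition.

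Let $z=(Z_a)$ collect the blocks of $Z$ on the rectangles $S_a\times T_a$. Let $x$ collect the free entries outside the rectangles. Let $y$ be the multipliers that force the nonfree entries inside the rectangles to vanish. Then $\dim x+\dim y$ is the first sum in (2).

The Hessian in $z$ has the block diagonal part

$$\mathcal D:\ Z_a\mapsto Z_a/\mu+W_{S_aS_a}Z_aW_{T_aT_a}$$

and the off-diagonal blocks $Z_b\mapsto W_{S_aS_b}Z_bW_{T_bT_a}$. Any matrix factors, trivially, through the smaller of its two dimensions. So each off-diagonal block is a composition of two maps $Z\mapsto AZB$, through a space of dimension $\min(|S_a|,|S_b|)\min(|T_a|,|T_b|)$. Introduce the intermediate values as further unknowns $w$.

The optimality system in $(z,x,y,w)$ is nonsingular, and so is $\mathcal D$. Eliminating $z$ leaves a nonsingular system of order at most $2\nu$. This is the capacitance matrix idea of Buzbee et al. (1971).

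*Assembly.* In eigenbases of $W_{S_aS_a}$ and $W_{T_aT_a}$, the map $\mathcal D^{-1}$ multiplies entries by $(1/\mu+\lambda\lambda')^{-1}$, where $\lambda,\lambda'$ are eigenvalues. Split both spectra into $O(\log K)$ intervals whose endpoints have ratio $1.2$. On a pair of intervals with left endpoints $\lambda_0,\lambda_0'$, expand the multiplier as a geometric series in

$$(\lambda\lambda'-\lambda_0\lambda_0')/(1/\mu+\lambda_0\lambda_0')\in[0,0.44].$$

Truncation after $O(\log K)$ terms gives a polynomial in $\lambda\lambda'$. It thus expresses $\widetilde{\mathcal D}^{-1}$ as a sum of $\log^{O(1)}K$ maps $Z\mapsto AZB$, for a self-adjoint $\widetilde{\mathcal D}$ within $K^{-c}$ of $\mathcal D$. Replacing $\mathcal D$ by $\widetilde{\mathcal D}$ is a perturbation of the kind allowed above.

Each of the $L^{O(1)}$ blocks of the reduced matrix is now a submatrix of a sum of $\log^{O(1)}K$ maps $Z\mapsto AZB$. Their coefficients are obtained by matrix products, and an entry of one such map is just $A_{ii'}B_{j'j}$. The operation count follows. □

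## 4 Encoding General Systems in a Given Pattern

### 4.1 The Main Result

Consider the system

$$a_i^Tx+\langle A_i,Y\rangle=b_i\quad(i=1,2,\dots),\qquad Y\in\mathcal S^\rho_+,\tag{4}$$

where $x$ is unrestricted and the $A_i$ are symmetric. Let $s$ be the total number of nonzero entries of the $a_i$ and $A_i$. Empty equations and unused components of $x$ are discarded. For $\rho=0$, (4) is a general sparse linear system.

We call (4) *$K$-bounded* if its coefficients have modulus at most $K$ and it has a solution of norm at most $K$. To *solve* it is to find $x$ and $Y\succeq0$ with residual norm at most $1/K$.

**Theorem 4.1** *There is an absolute constant $c$ with the following property. Let $\mathcal B$ be any pattern on $n$ assets, let $K\ge n$, and let (4) be a $K$-bounded system with*

$$s+n(\rho+1)\le2^{-c\sqrt{\log n}}\,\kappa^*(\mathcal B).\tag{5}$$

*Then one can construct*

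- *a correlation matrix $C\succeq K^{-c}I$,*
- *a target $\widehat C$ that agrees with $C$ on $\mathcal B$ and on the diagonal, with $\|\widehat C-C\|\le1/K$, and*
- *a linear map $X\mapsto(x,Y)$*

*such that $(x,Y)$ solves (4) whenever $X\succeq0$ and $\|X-X^*\|\le K^{-c}$. The construction and the evaluation of the map take $n^2L^{O(1)}$ expected operations, together with $O(1)$ products and inversions of matrices of order at most $n$.*

The proof has three stages. We first turn (4) into one matrix equation. We then encode that equation in a covariance matrix with a few fixed and free blocks. Finally we simulate those blocks inside $\mathcal B$.

The first and last stages use the next two lemmas. We write $O_K(\delta)$ for a quantity of norm at most $K^c\delta$.

**Lemma 4.2** *Let $r=2^{d^2}$ with an integer $d\ge2$, and let $m$ be a power of two with $2r\le m\le K$. Let $\mathcal A:\mathbb R^{m\times r}\to\mathbb R^{m\times r}$ be linear, with at most $mr$ nonzero coefficients, each of modulus at most $K$. Let $b\in\mathbb R^{m\times r}$. There is an equation*

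$$P_0^TYQ_0+\sum_{p=1}^8P_p^TZ_pQ_p=\Theta,\qquad Y\in\mathbb R^{r\times r},\quad Z_p,\Theta\in\mathbb R^{m'\times r'},\tag{6}$$

*with $m'/m,\ r'/r\le2^{cd}\log m$, with $P_p,Q_p=O_K(1)$ independent of $b$, and with $\|\Theta\|=\|b\|$, such that the following hold.*

*(i) If $\mathcal A(Z)=b$ and $Y$ is the top $r\times r$ block of $Z$, then (6) holds with some $Z_p=O_K(\|Z\|)$.*

*(ii) If (6) holds with residual norm $\delta$, then the leading $m\times r$ block $Z$ of $Z_1$ satisfies $\mathcal A(Z)=b+O_K(\delta)$, and the top block of $Z$ is $Y+O_K(\delta)$.*

*The equation can be written down in $(m')^2\log^{O(1)}m$ operations.*

**Proof.** See Appendix B. □

**Lemma 4.3** *There is an absolute constant $c_1$ with the following property. Given a $(k,\ell)$-obstruction with $k,\ell\ge c_1L$, put $k'=\lfloor k/(c_1L)\rfloor$ and $\ell'=\lfloor\ell/(c_1L)\rfloor$. In $O(n^2)$ expected operations one can find pairwise disjoint nonempty sets of assets $V_a,V_a'$ ($a\le k'$) and $U_b,U_b'$ ($b\le\ell'$) such that, for all $a$ and $b$,*

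*(a) some asset of $V_a$ misses $U_b$;*

*(b) every asset of $V_a$ meets $U_b'$;*

*(c) some asset of $V_a'$ meets $U_b$.*

**Proof.** See Appendix C. □

We now fix the dimensions. Under (5), Proposition 2.1 and Lemma 4.3 give $k'\ell'\ge\kappa^*/(cL^5)$, and clearly $\min(k',\ell')\ge k'\ell'/n$. Suppose first that $k'\le\ell'$. Consecutive numbers $2^{d^2}$ up to $n$ differ by a factor $2^{O(\sqrt{\log n})}$. So, if the constant in (5) is large enough, we can choose $r$ and $m$ as in Lemma 4.2 with

$$r\ge\rho,\qquad mr\ge2s,\qquad 2r+9r'+1\le k',\qquad 2r+9m'+1\le\ell'.\tag{7}$$

Place the matrix variable of (4) in the leading corner of the top $r\times r$ block of $Z$, and place $x$ in the remaining rows. Then (4) reads $\mathcal A(Z)=b$, and $\mathcal A$ depends on the top block only through its symmetric part. If $k'>\ell'$, exchange $k'$ and $\ell'$ in (7) and work with the transpose of (6). Nothing below depends on which of its dimensions is larger.

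Finally, multiply $b$ by a suitable $K^{-c}$. We may then assume that (6) has a solution with $Y\succeq0$ in which $Y,Z_1,\dots,Z_8$ all have norm at most $1/2$. Undoing this scaling multiplies errors by only $K^c$.

### 4.2 A Covariance Model

Let $t$ be a large fixed power of $K$. The constants in $O_K$ will not depend on $t$. Choose $\vartheta=K^c$, independently of $t$, so that

$$\widehat Z=\vartheta^{-1}\big((1-1/t)P_0^TQ_0-\Theta\big)$$

has norm at most $1/2$. Stack $-P_0,P_1,\dots,P_8,\vartheta I$ vertically to form $P$, and stack $Q_0,\dots,Q_8,I$ to form $Q$. If

$$\mathbf Z=\mathrm{Diag}\big((1-1/t)I-Y,\ Z_1,\dots,Z_8,\ \widehat Z\big),\tag{8}$$

then $P^T\mathbf ZQ$ is the residual of (6).

Let $\mathcal I_1,\mathcal I_2$ be two copies of the row index set of $\mathbf Z$, and let $\mathcal J_1,\mathcal J_2$ be two copies of its column index set. Each is divided into blocks $0,\dots,9$. Put $\mathcal I=\mathcal I_1\cup\mathcal I_2$ and $\mathcal J=\mathcal J_1\cup\mathcal J_2$. Write $\mathcal I_0\subset\mathcal I_1$ and $\mathcal J_0\subset\mathcal J_1$ for block $0$ of the first copies.

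A matrix $H\in\mathbb R^{\mathcal I\times\mathcal J}$ has blocks $H_{11},H_{12},H_{21},H_{22}$. We put $H^\sharp=\left(\begin{smallmatrix}0&H\\H^T&0\end{smallmatrix}\right)$. Call $H$ *admissible* if $H_{12}=H_{21}=0$ and $H_{11},H_{22}$ are block diagonal.

Let $E$ and $E'$ be the identity matrices on $\mathcal I_1$ and $\mathcal J_1$ with their last block columns deleted. The matrices $(E,P)$ and $(E',Q)$ are block triangular, with inverses $O_K(1)$. Define the invertible matrices

$$\Phi=\begin{pmatrix}I&t^{-3}P&t^{-6}E\\I&0&0\end{pmatrix},\qquad\Psi=\begin{pmatrix}I&tE'&t^4Q\\0&-tE'&-t^4Q\end{pmatrix},$$

and let $G^0=\mathrm{Diag}\big((\Phi\Phi^T)^{-1},(\Psi\Psi^T)^{-1}\big)$.

Give each index $a$ in block $p$ the following weight $\tau_a$:

| $\mathcal I_1$ | $\mathcal J_1$ | $\mathcal I_2$ | $\mathcal J_2$ |
|---|---|---|---|
| $t^p$ if $p\le8$, and $t^{10}$ if $p=9$ | $t^{-p}$ | $t^{-p-1}$ | $t^{p+1}$ |

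Put $\|H\|_\tau^2=\sum_{a,b}(\tau_a\tau_bH_{ab})^2$. Let $\widehat H$ be zero except for $\widehat Z$ in block $(9,9)$ of $\widehat H_{11}$.

**Proposition 4.4** *(i) There is an admissible $H^\circ=O_K(1)$ with $\|H^\circ-\widehat H\|_\tau=O_K(1)$ and $G^0\pm(H^\circ)^\sharp\succeq G^0/(2t)$.*

*(ii) There is a linear map $G\mapsto(x,Y)$ of norm $O_K(1)$, with $Y\succeq0$ whenever $G\succeq0$, that has the following property. Let $H=G_{\mathcal I\mathcal J}$, and suppose that*

$$0\preceq G\preceq K^cG^0,\qquad\|H-\widehat H\|_\tau=O_K(1),\tag{9}$$

$$H_{21},\ \ (G-G^0)_{\mathcal I\mathcal I},\ \ (G-G^0)_{\mathcal J_0\mathcal J_0}\ =\ O_K(1/t).\tag{10}$$

*Then $(x,Y)$ satisfies (4) with residual $O_K(1/t)$.*

**Proof.** With $F=H_{11}-H_{12}$ and $M=F+H_{21}-H_{22}$, we have

$$\Phi^TH\Psi=\begin{pmatrix}H_{11}+H_{21}&tME'&t^4MQ\\t^{-3}P^TH_{11}&t^{-2}P^TFE'&tP^TFQ\\t^{-6}E^TH_{11}&t^{-5}E^TFE'&t^{-2}E^TFQ\end{pmatrix}.\tag{11}$$

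(i) Form $\mathbf Z$ from the solution of (6), and let $H^\circ=\mathrm{Diag}(\mathbf Z,\mathbf Z)$. Every nonzero entry of $H^\circ-\widehat H$ has weight $\tau_a\tau_b=1$. In (11), $M=0$ and $P^TFQ=0$. Also $\|\mathbf Z\|_2\le1-1/t$, because $0\preceq Y\preceq I/2$. Therefore

$$\|\Phi^TH^\circ\Psi\|_2\le1-1/t+O_K(t^{-2})\le1-1/(2t).$$

Congruence with $\mathrm{Diag}(\Phi,\Psi)$ takes $G^0$ to the identity, which proves the claim.

(ii) By (9), the matrix (11) is $O_K(1)$. Hence $M$ and $P^TFQ$ are $O_K(1/t)$.

The weight $\tau_a\tau_b$ is at least $t$ on all of $H_{12}$, on the blocks of $H_{11}$ below the diagonal, on block $(9,9)$ of $H_{11}$, and on the blocks of $H_{22}$ above the diagonal. In these places $H=\widehat H+O_K(1/t)$.

Since $H_{12}$, $H_{21}$ and $M$ are all $O_K(1/t)$, so is $H_{11}-H_{22}$. The two triangular structures together give $H_{11}=\mathbf Z+O_K(1/t)$, where $\mathbf Z$ has the form (8) with some square matrix $Y'$ in place of $Y$. Moreover $P^T\mathbf ZQ=O_K(1/t)$, so Lemma 4.2(ii) applies. We read $x$ from block $(1,1)$ of $H_{11}$.

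Let $\Phi_0,\Psi_0$ be the first $r$ columns of $\Phi,\Psi$. Note that $\Psi_0$ is supported on $\mathcal J_0$. By (10),

$$\frac12\begin{pmatrix}\Phi_0\\-\Psi_0\end{pmatrix}^{T}G\begin{pmatrix}\Phi_0\\-\Psi_0\end{pmatrix}=\frac{Y'+Y'^T}2+O_K(1/t).$$

The left side is positive semidefinite. We take its leading block of order $\rho$ as $Y$, and undo the scaling of $b$. □

### 4.3 Proof of Theorem 4.1

The model needs free entries where $H^\circ$ is nonzero. It needs fixed entries on $\mathcal I_2\times\mathcal J_1$ and $\mathcal J_0\times\mathcal J_0$. We obtain them by two operations. If assets are *summed*, one free entry suffices to move a covariance of the sum. If assets are made *nearly equal*, one fixed entry suffices to hold the corresponding entries of all of them.

Write $O_t(\delta)$ for a quantity of norm at most $t^c\delta$. Let $\eta$ be a sufficiently small fixed power of $1/t$, and put $\zeta=\eta^5$. The constants in $O_K$ and $O_t$ do not depend on $\eta$. Let $\Sigma$ be the diagonal matrix with entries

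$$\sigma_a=\eta\tau_a\ \ (a\in\mathcal I),\qquad\sigma_a=\eta^2\tau_a\ \ (a\in\mathcal J).$$

**Parts.** Introduce an extra label $*$. By (7), we can assign distinct sets from Lemma 4.3 to the labels as follows:

- a set $V_a$ to each $a\in\mathcal J_1\cup\{*\}$;
- a set $U_a$ to each $a\in\mathcal I_2\cup\mathcal J_0\cup\{*\}$;
- a set of type $V'$ to each $a\in\mathcal J_2$;
- a set of type $U'$ to each $a\in\mathcal I_1\setminus\mathcal I_0$;
- the union of a set of type $U'$ and a set of type $V'$ to each $a\in\mathcal I_0$.

Each asset of $V_a$, as a singleton, is a *part* with label $a$. Each of the other assigned sets is a single part with its assigned label.

For a part $\alpha$, let $\varrho_\alpha=1$ if $|\alpha|=1$, and let $\varrho_\alpha=1/2$ otherwise. Let $u_\alpha\in\mathbb R^n$ be the indicator vector of $\alpha$ divided by $\varrho_\alpha|\alpha|$.

Suppose an admissible matrix can be nonzero in position $(a,b)$. By Lemma 4.3(b) and (c), any two parts with labels $a$ and $b$ are then joined by a free position. Choose one such position for each of these pairs of parts. For admissible $H$, there is a unique symmetric matrix $\mathcal E(H)$, supported on the chosen positions and their transposes, with

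$$u_\alpha^T\mathcal E(H)u_\beta=(\Sigma H^\sharp\Sigma)_{ab}\quad\text{for all parts }\alpha,\beta\text{ with labels }a,b.\tag{12}$$

The right side is read as zero if a label is $*$. The map $\mathcal E$ is linear, and $\mathcal E(H)=O_K(\eta^3\|H\|_\tau)$.

**The current matrix.** Let $g=-\frac12\mathrm{diag}(\Sigma G^0\Sigma)$ and

$$\Omega(G)=\begin{pmatrix}1&g^T\\g&\Sigma G\Sigma\end{pmatrix}.$$

Since $\Sigma^{-1}g=O_t(\eta)$, a Schur complement shows that $\Omega(G)\succeq0$ whenever $G\succeq G^0/(4t)$.

Let $R$ be the matrix with one row for each asset. The row is $\varrho_\alpha(1,e_a^T)$ for an asset in a part $\alpha$ with label $a$, where $e_*=0$. It is zero for unused assets.

Let $\Xi\in\mathcal S^n$ be block diagonal, equal to zero on singleton parts, to $\frac{3h}{4(h-1)}(I-\mathbf 1\mathbf 1^T/h)$ on parts of size $h\ge2$, and to the identity on unused assets. Set

$$C=(1-\zeta)\big(R\,\Omega(G^0)R^T+\Xi\big)+\zeta I.$$

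By the choice of $g$, the diagonal of $C$ consists of ones. Also $C\succeq\zeta I$. For a part $\alpha$ with label $a$,

$$u_\alpha^TR=(1,e_a^T),\qquad\Xi u_\alpha=0.\tag{13}$$

Moreover $\Xi\succeq\frac34\Pi$, where $\Pi$ is the orthogonal projector onto the complement of the span of the $u_\alpha$.

**A feasible matrix.** We claim that $C\pm\mathcal E(H^\circ)\succeq0$. Put

$$J=\mathcal E(H^\circ)-R\,\mathrm{Diag}\big(0,\Sigma(H^\circ)^\sharp\Sigma\big)R^T=O_t(\eta^3).$$

Then

$$C\pm\mathcal E(H^\circ)=(1-\zeta)R\,\Omega\Big(G^0\pm\frac{(H^\circ)^\sharp}{1-\zeta}\Big)R^T+\big[(1-\zeta)\Xi\pm J+\zeta I\big].$$

The first term is positive semidefinite by Proposition 4.4(i). By (12) and (13), $(I-\Pi)J(I-\Pi)=0$. Hence $J=\Pi F+F^T\Pi$ with $F=J(I-\Pi/2)$. The bracket is at least

$$\tfrac12\Pi\pm(\Pi F+F^T\Pi)+\zeta I\ \succeq\ \zeta I-2F^TF\ \succeq\ 0,$$

because $F^TF=O_t(\eta^6)$ and $\zeta=\eta^5$. This proves the claim. It follows that $X^\circ=C+\mathcal E(H^\circ)$ is feasible for (1) and that $X^\circ\preceq2C$.

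**The target.** Let $\widehat C$ equal $C+\mathcal E(\widehat H)-\eta^6C^{-1}$ on the free positions, and let it equal $C$ elsewhere. Then $\widehat C-C=O_t(\eta)$. On the feasible set, the objective of (1) differs by a constant from

$$\tfrac12\|X-C-\mathcal E(\widehat H)\|^2+\eta^6\langle C^{-1},X\rangle.$$

Both terms are nonnegative, and their sum at $X^\circ$ is $O_K(\eta^6)$. So $\Delta=X^*-C$ satisfies

$$\Delta-\mathcal E(\widehat H)=O_K(\eta^3),\qquad X^*\preceq\langle C^{-1},X^*\rangle\,C\preceq K^cC.\tag{14}$$

With $|u|_C=(u^TCu)^{1/2}$, the second bound and $X^*\succeq0$ give

$$u^T\Delta u'=O_K(|u|_C\,|u'|_C)\qquad\text{for all }u,u'\in\mathbb R^n.\tag{15}$$

**Recovering the model.** Choose an asset $i_a\in V_a$ for each $a\in\mathcal J_1\cup\{*\}$. For each label $a$ that has an assigned set other than $V_a$, write $u_a$ for the vector of that part. Let $D$ have the columns

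$$d_a=\frac{u_a-u_*}{\sigma_a}\ \ (a\in\mathcal I),\qquad d_a=\frac{e_{i_a}-e_{i_*}}{\sigma_a}\ \ (a\in\mathcal J_1),\qquad d_a=\frac{u_a-e_{i_*}}{\sigma_a}\ \ (a\in\mathcal J_2).$$

Put $G=D^TX^*D$. By (12) and (13),

$$D^TCD=(1-\zeta)G^0+\zeta D^TD=G^0+O_t(\eta),\qquad D^T\mathcal E(\widehat H)D=\widehat H^\sharp.$$

Together with (14), this gives $0\preceq G\preceq K^cG^0$ and

$$(G-G^0-\widehat H^\sharp)_{ab}=O_K\big(\eta^3/(\sigma_a\sigma_b)\big)+O_t(\eta).$$

So (9) holds, and $(G-G^0)_{\mathcal I\mathcal I}=O_t(\eta)$.

The other two conditions in (10) come from the fixed correlations. Let $a\in\mathcal J_1\cup\{*\}$ and $b\in\mathcal I_2\cup\mathcal J_0\cup\{*\}$, and put $i=i_a$. By Lemma 4.3(a), some $j\in V_a$ misses $U_b$, so $e_j^T\Delta u_b=0$. The diagonal of $\Delta$ vanishes, so $(e_i-e_j)^T\Delta(e_i+e_j)=0$ as well. Hence

$$e_i^T\Delta u_b=(e_i-e_j)^T\Delta\big(u_b-\tfrac12(e_i+e_j)\big).$$

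By (13), $|e_i-e_j|_C\le\sqrt{2\zeta}$. The $C$-norm of the other vector is $O_t(\eta)$ if $b\in\mathcal I_2$, and $O_t(\eta^2)$ otherwise. Thus (15) yields

$$e_{i_a}^T\Delta u_b=\begin{cases}O_t(\eta^{7/2}),&b\in\mathcal I_2,\\O_t(\eta^{9/2}),&b\in\mathcal J_0\cup\{*\}.\end{cases}\tag{16}$$

Dividing by $\sigma_a\sigma_b$ gives $H_{21}=O_t(\eta^{1/2})$.

For $a,b\in\mathcal J_0$, put $d_b'=(u_b-u_*)/\sigma_b$. Then (16) gives $d_a^T\Delta d_b'=O_t(\eta^{1/2})$. By (13), $|d_b-d_b'|_C=O_t(\eta^{1/2})$ and $|d_a|_C=O_t(1)$. Another use of (15) gives $(G-G^0)_{\mathcal J_0\mathcal J_0}=O_t(\eta^{1/2})$.

Choose first $t$ and then $\eta$, both as fixed powers of $K$. Then (10) holds, and Proposition 4.4(ii) turns $D^TX^*D$ into a point with residual at most $1/(2K)$ in (4). The composite map $X\mapsto(x,Y)$ has norm at most $K^c$ and preserves semidefiniteness. It may therefore be applied to any $X\succeq0$ within $K^{-c}$ of $X^*$.

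Apart from Proposition 2.1 and the two lemmas, the construction uses a bounded number of matrix products and inversions. This completes the proof. □

We make two remarks on the instances constructed.

(R1) They are ill-conditioned and must be solved accurately. However, $1/\lambda_{\min}(C)$ and the inverse accuracy are polynomial in $K$, so $\log K$ grows by only a constant factor. The theorem makes no claim about low accuracy or well-conditioned $C$.

(R2) The stress $\widehat C-C$ is small, but some free entries of $\widehat C$ may exceed one, by at most $1/K$.

## 5 Consequences for Running Times

Let $\omega$ be the exponent of matrix multiplication. We say that a problem *admits exponent $\alpha$* in a size parameter $N$ if it can be solved, with probability at least $2/3$, in $N^{\alpha+o(1)}\log^{O(1)}K$ operations. For (1), the meaning of $K$ and of a solution is that of Theorem 3.2.

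**Corollary 5.1** *For each $n$, let $\mathcal B_n$ be a pattern on $n$ assets that can be listed in $n^{2+o(1)}$ operations. Suppose that $\kappa^*(\mathcal B_n)=n^{\beta+o(1)}$ with $1<\beta\le2$, and let $\alpha\ge\omega$.*

*(i) If stress testing on $(\mathcal B_n)$ admits exponent $\alpha$ in $n$, then $K$-bounded linear systems admit exponent $\alpha/\beta$ in $s$. In particular, if $2\beta>\omega$, any exponent below $2\beta$ would give a subquadratic solver for general sparse linear systems.*

*(ii) If $\beta=2$, then stress testing on $(\mathcal B_n)$ admits exponent $\alpha$ in $n$ if and only if the $K$-bounded systems (4) with $s\le\rho^2$ admit exponent $\alpha$ in $\rho$. In that case stress testing on arbitrary patterns admits exponent $\alpha$.*

**Proof.** For (i), apply Theorem 4.1 with $\rho=0$ and $n=s^{1/\beta+o(1)}$. For the forward implication in (ii), apply it with $n=\rho^{1+o(1)}$.

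For the rest, take any instance of (1) and a number $v$. Add to the constraints of (1) the conditions

$$\begin{pmatrix}V&X-\widehat C\\X-\widehat C&I\end{pmatrix}\succeq0,\qquad\mathrm{tr}\,V=v.$$

After padding, this is a system (4) with $\rho=O(n)$ and $s\le\rho^2$. It is feasible exactly when $v\ge v^*=\|X^*-\widehat C\|^2$, and it is then $K^c$-bounded for $v\le4K^2$.

Bisect on $v$. Each call to the solver is stopped at its time bound, repeated $O(\log K)$ times, and checked. For any fixed power $\delta$ of $1/K$, this yields a point with residual at most $\delta$ for some $v\le v^*+\delta$.

Reset the nonfree entries of its block $X$ to those of $C$. Then take the convex combination with $C$ that gives $C$ the weight $K\delta$. The result $X'$ is feasible for (1), and

$$\|X'-X^*\|^2\le\|X'-\widehat C\|^2-v^*=O_K(\delta).\qquad\square$$

For example, part (ii) applies to band stress testing with half the assets stressed. It also applies to every pattern that fixes between a tenth and a third of each row, however the entries are placed. An algorithm for any one such family gives an algorithm with the same exponent for all patterns.

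## 6 Conclusion

For every pattern with $\kappa^*(\mathcal B)\ge n2^{c\sqrt{\log n}}$, the effective number gives, up to factors $n^{o(1)}$, both the order of the linear systems that suffice for the stress test and the size of the sparse linear systems that it can encode. Examples 2.4 and 2.5 describe patterns for which the unknowns used by Qi and Sun are, in this sense, all needed. Examples 2.2 and 2.3 describe patterns for which most of them can be eliminated.

The running time itself is not determined. If a spectral decomposition is charged like a matrix product, Theorem 3.2 gives the exponent $\frac12+\beta\omega$ when $\kappa^*=n^{\beta+o(1)}$ with $\beta\ge1$. For $2\beta>\omega$, the conditional lower bound is $2\beta$. The gap consists of the number of interior-point steps and the difference between dense and sparse linear systems.

## Appendix A: Proof of Proposition 2.1

We use the following averaging fact. If at most $n$ nonnegative integers have sum at least $ML$, where $M>0$, then for some positive integers $x,y$ with $xy\ge M$, at least $x$ of them are at least $y$. Otherwise the $x$th largest would be below $M/x$ for every $x$, whereas $\sum_{x\le n}1/x\le L$. We may take $y$ to be one of the given integers.

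**(i)** Take an optimal cover. If it has at least $k\ell/16$ errors, we are done. Otherwise fewer than $k/8$ rows contain $\ell/2$ or more errors. Also, more than $3\ell/4$ of the sets $U$ in the obstruction have fewer than $k/4$ errors in their columns. Fix such a $U$.

More than $k/2$ assets meet $U$ and have no error in its columns. So some group $a$ has $|S_a|\ge k/(2L)$ and $T_a\cap U\ne\emptyset$.

More than $k/2$ assets of degree at least $\ell$ miss $U$, have no error in its columns, and have fewer than $\ell/2$ errors in all. So some group $b$ has $|S_b|\ge k/(2L)$, $|T_b|\ge\ell/2$ and $T_b\cap U=\emptyset$. In particular $a\ne b$.

Some $a$ occurs for at least $\ell/(2L)$ of the disjoint sets $U$, and then $|T_a|\ge\ell/(2L)$. For any corresponding $b$, the pair $\{a,b\}$ contributes at least $k\ell/(4L^2)$ to (2).

**(ii)** Given $M>0$, we find either an obstruction with $k\ell\ge M/c$ or a cover of cost at most $7ML^3$.

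Divide the assets into at most $L$ classes: those of degree zero, and those with degree in $[d,2d)$ for $d=1,2,4,\dots$. For a nonempty class $S$, the *weight* of $j\in[n]$ is the number of partners of $j$ in $S$. Let the template $T$ of $S$ consist of the $j$ with weight above $|S|/2$. Then $|T|<4d$, and $T=\emptyset$ for the class of degree zero.

*Case 1: some class has $\sum_{i\in S}|T\setminus N(i)|\ge ML$.* There are $x$ singletons in $T$, each missed by at least $y$ assets of $S$, with $xy\ge M$. Here $x<4d$ and $y<|S|/2$. Any $\lceil x/4\rceil$ of them form a $(y,\lceil x/4\rceil)$-obstruction.

*Case 2: some class has $w=\sum_{i\in S}|N(i)\setminus T|\ge2ML$.* The terms that are at least $w/(2|S|)$ add up to at least $w/2$. So there are $y$ assets of $S$, each with at least $x$ partners outside $T$, where

$$xy\ge M,\qquad w/(2|S|)\le x<2d.$$

Distribute the elements of $[n]\setminus T$ independently and uniformly among $x$ sets. Each of the $y$ assets meets a given set with probability at least $1/2$. With probability at least $1/3$ there are at least $xy/4$ such incidences, and we repeat until this happens. Then at least $x/8$ sets are each met by at least $y/8$ assets.

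The total weight is $w\le2x|S|$, so fewer than $x/16$ sets have weight above $32|S|$. Discard those. At least $x/16$ sets remain that are met by at least $y/8$ assets.

Every element outside $T$ has weight at most $|S|/2$. So each of these sets can be split greedily into at most $129$ pieces of weight at most $|S|/2$. One piece is met by at least $y/1032$ assets. By its weight, this piece is missed by at least $|S|/2\ge y/2$ assets of $S$. These pieces give a $(\lceil y/1032\rceil,\lceil x/16\rceil)$-obstruction.

*Case 3: two classes $S,S'$, with templates $T,T'$ and $h=\min(|S|,|S'|)$, satisfy $h\min(|T|,|T'|)\ge4M$ and $h|T\setminus T'|\ge M$.* Each singleton in $T\setminus T'$ is met by at least half of $S$ and missed by at least half of $S'$. The degrees in $S'$ exceed $|T'|/4\ge M/h$. This gives a $(\lceil h/2\rceil,\lceil M/h\rceil)$-obstruction.

Suppose that none of the three cases occurs. The classes then have at most $3ML^2$ errors in total. Process them in order of decreasing size. Merge a class $S'$ into an earlier retained class $S$, keeping the template $T$, if $|S'|\min(|T|,|T'|)\ge4M$. If there is no such $S$, retain $S'$.

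Since Case 3 fails in both orders, each merger adds fewer than $2M$ errors. Each retained class grows by a factor of at most $L$. So every term in the second sum of (2) is at most $4ML$, and the cost is at most $7ML^3$.

Run this procedure for $M=1,2,4,\dots$ until it returns a cover. If this happens at $M=1$, the cost is at most $7L^3$. Otherwise the preceding run gave an obstruction with $k\ell\ge M/c\ge\kappa^*/(7cL^3)$. By (i), $M\le cL^2\kappa^*$, which bounds the cost of the cover. There are $O(L)$ runs, each taking $n^2L^{O(1)}$ expected operations. □

## Appendix B: Proof of Lemma 4.2

Let $q=2^d$, so that $r=q^d$ and $q\ge4$. A *step* is a map $Z\mapsto\sum_{u=1}^qA_uZB_u$ between matrices with $r$ columns, where $A_u,B_u=O_K(1)$. We first write $\mathcal A$ as a composition of few steps.

**(a) Hadamard products.** The idea of isolating entrywise products inside a matrix product by a sum of squares goes back to Behrend (1946), Ruzsa and Szemerédi (1978), and Strassen (1987).

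Let $M\in\mathbb R^{m\times r}$ with $M=O_K(1)$. Index the columns by $j\in\{0,\dots,q-1\}^d$. Index the rows by $(i',i)$, with $i$ in the same set and $i'\le m/r$. The index $i'$ is never changed, and we suppress it.

Enlarge the row set to all pairs $(i,z)\in(\mathbb Z/2q\mathbb Z)^d\times\mathbb Z/dq^2\mathbb Z$, represented by least nonnegative residues. The old row $i$ becomes $(i,0)$. Then proceed as follows.

1. For $p=1,\dots,d$, move the entry in row $(i,z)$ and column $j$ to row $(i,\ z+2i_pj_p+j_p^2)$.
2. Multiply on the left by the matrix that sends row $(i,z)$ to all the rows $(i+h,\ z+\|h\|^2)$, with factors $M_{ih}$. Here $i$ and $h$ range over $\{0,\dots,q-1\}^d$.
3. For $p=1,\dots,d$, move the entry in row $(v,z)$ and column $j$ to row $(v-j_pe_p,\ z-2v_pj_p)$.
4. Keep only the original rows.

Each move is a step, because it applies one row permutation for each of the $q$ values of $j_p$. The term $M_{ih}Z_{ij}$ ends in column $j$ and in the row

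$$\big(i+h-j,\ \ 2i^Tj+\|j\|^2+\|h\|^2-2(i+h)^Tj\big)=\big(i+h-j,\ \|h-j\|^2\big).$$

Since $0\le\|h-j\|^2<dq^2$, this row is kept exactly when $h=j$. So the output is $M\circ Z$. We have used $O(d)$ steps and $d8^dm$ rows. All steps but one have operator norm at most one.

**(b) Sparse maps.** Factorizations of the following kind are known; see Dao et al. (2020). Number the $N=mr$ positions row by row, starting from $0$. Call a map *elementary* if it has the form

$$Z\mapsto M\circ Z+M'\circ\pi(Z),\qquad M,M'=O_K(1),$$

where $\pi$ either flips one binary digit of the position or shifts the positions cyclically. A flip is one term $AZB$. A shift is a sum of two such terms, according to whether the column index wraps around.

To compute an elementary map, stack $Z$ on $\pi(Z)$, run (a) on both halves at once, and add the halves. This takes $O(d)$ steps and $w=2d8^dm$ rows.

List the coefficients of $\mathcal A$ in a vector $a\in\mathbb R^N$, padded with zeros. Then $\mathcal A=F_1^T\mathrm{Diag}(a)F_2$, where $F_1,F_2$ are $N\times N$ zero-one matrices with exactly one 1 in each row.

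Consider such a matrix $F$. After a permutation of its outputs, the copies of each input occupy consecutive positions. Another permutation brings each used input to the first position of its run. Let $D_0$ be the diagonal zero-one matrix marking the first positions. Let $S$ be the cyclic shift by one, and put $\mathcal N=(I-D_0)S$. Up to the two permutations, $F$ equals

$$\sum_{j<N}\mathcal N^jD_0=\prod_{p<\log_2N}\big(I+\mathcal N^{2^p}\big)\,D_0 .$$

Each power of $\mathcal N$ is a diagonal zero-one matrix times a shift. So these factors and their transposes are elementary, and any product of consecutive factors has norm at most $N$.

By the theorem of Beneš (1964), every permutation of $N=2^e$ positions is a product of $2e-1$ permutations, each of which changes at most one specified binary digit. The factors can be found in $O(N\log N)$ operations, and they are elementary.

Altogether, $\mathcal A$ is a composition of $T=O(d\log m)$ steps. Every product of consecutive steps has norm $O_K(1)$. Indeed, it consists of consecutive elementary maps from boundedly many of the groups above, together with at most two incomplete elementary maps. Pad all intermediate matrices to $w$ rows.

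**(c) A system of matrix equations.** Introduce $q$ copies $V_{j,1},\dots,V_{j,q}\in\mathbb R^{w\times r}$ of the state after $j$ steps. Impose

$$V_{j,u}=V_{j,1}\ \ (0\le j\le T,\ u\ge2),\qquad V_{j,1}=\sum_uA_{j,u}V_{j-1,u}B_{j,u}\ \ (1\le j\le T),\qquad V_{T,1}=b,$$

and require the top $r\times r$ block of $V_{0,1}$ to equal $Y$. By the norm bounds in (b), residuals $\delta$ in these equations give the conclusions of part (ii) of the lemma for the top $m$ rows of $V_{0,1}$.

Pad the equations to size $w\times r$, add one unused unknown, and number the unknowns starting with $V_{0,1}$. With $h=(T+1)q+1$, the system reads

$$\sum_{e=1}^hA_{ae}V_eB_{ea}+A_{a0}Y=\Theta_a,\qquad a=1,\dots,h.\tag{17}$$

**(d) One equation.** We force a matrix to be block diagonal by a commutation relation, a standard device in the theory of matrix problems. Let $\Lambda=\mathrm{Diag}(aI_w)_{a\le h}$ and $\Lambda'=\mathrm{Diag}(aI_r)_{a\le h}$. Block $(a,e)$ of $\Lambda V-V\Lambda'$ is $(a-e)V_{ae}$.

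Form the block matrices $\mathbf A=(A_{ae})$, $\mathbf B=(B_{ea})$, $\mathbf A_0=(A_{a0})$ and $\mathbf B_0=(I,\dots,I)$. Consider the following equations in four unknowns of size $hw\times hr$:

$$V-V'=0,\qquad W-W'=0,\qquad\Lambda V-V'\Lambda'=0,$$

$$\mathbf AV\mathbf B+\mathbf A_0Y\mathbf B_0+\Lambda W-W'\Lambda'=\mathrm{Diag}(\Theta_a).$$

A solution of (17) gives a solution of these equations, with $V=\mathrm{Diag}(V_e)$ and with $W$ chosen to cancel the off-diagonal blocks. Conversely, suppose they hold with residual $\delta$. Then $V$ is block diagonal up to $O_K(\delta)$, and its diagonal blocks satisfy (17) up to $O_K(\delta)$.

Each of $Y,V,V',W,W'$ occurs at most once in each of the four equations. For each unknown, stack its four left coefficients vertically and its four right coefficients horizontally. The sum of the five resulting terms is a $4\times4$ block matrix whose diagonal blocks are the four left sides.

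Add four more unknowns, each occupying the three off-diagonal blocks of one block row. Let $\Theta$ carry the four right sides on its diagonal. After padding, this is (6), with $V$ as the leading block of $Z_1$, $m'=4hw$ and $r'=4hr$.

Part (ii) of the lemma follows by inspecting the diagonal blocks. In part (i), all the auxiliary unknowns are linear functions of $Z$ with norm $O_K(\|Z\|)$. Forming the coefficients requires no matrix products. □

## Appendix C: Proof of Lemma 4.3

For each set $U$ of the obstruction, select $k$ assets that meet it, and select a partner in $U$ for each of them. Colour all assets independently and uniformly with four colours. A selected asset *survives* if it has colour 3 and its selected partner has colour 2. This happens with probability $1/16$. Call $U$ *good* if at least $k/32$ of its selected assets survive.

A random variable in $[0,1]$ with mean at least $2p$ is at least $p$ with probability at least $p$. So each $U$ is good with probability at least $1/32$. By the same fact, with probability at least $1/64$ there are at least $\ell/64$ good sets.

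For large $c_1$, Chernoff's bound shows that the following also hold with probability at least $127/128$:

- each $U$ is missed by at least $k/8$ assets of colour 1 and degree at least $\ell$;
- each asset of degree at least $\ell$ has at least $\ell/8$ partners of colour 4.

Repeat until all these events occur. Let the $U_b$ be the subsets of colour 2 of $\ell'$ good sets. Then distribute, independently and uniformly,

- the assets of colour 1 and degree at least $\ell$ among the $V_a$,
- the assets of colour 3 among the $V_a'$, and
- the assets of colour 4 among the $U_b'$.

Properties (a)–(c) consist of at most $3n^2$ requirements. Each asks either that one of at least $k/32$ given assets fall in a given one of $k'$ sets, or that one of at least $\ell/8$ given assets fall in a given one of $\ell'$ sets. Each requirement fails with probability at most $e^{-c_1L/32}$.

For large $c_1$, all of them hold with probability at least $1/2$, and they imply that the sets are nonempty. Each trial can be checked in $O(n^2)$ operations. □
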